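# A Restarted Three-Term Conjugate Gradient Algorithm with Optimal Local Complexity in a Class of Limited-Memory Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarted conjugate gradient (CG) methods are $n$-step quadratically convergent, but this does not say how long the fast phase takes to begin. This paper determines the worst-case number of iterations needed to reach error $e^{-b}$, up to constant factors. The objective is strongly convex with a Lipschitz Hessian and a large condition number $\kappa$. The normalized initial error is at most a suitable negative power of $\kappa$, and $n\gtrsim\log^3\kappa$, $b\gtrsim\log\kappa$. The Fletcher–Reeves method with exact line search and a restart every $n$ steps needs order $(\sqrt\kappa+\kappa/n)\min\{b,n\}+n\log(1+b/n)$ iterations. A three-term method with a parameter-free restart rule needs only order $\sqrt\kappa\min\{b,n/\log^2\kappa\}+n\log(1+b/n)$. The second order is optimal among deterministic monotone methods that store a bounded number of linear combinations of gradients and, on quadratics, remove a fraction $\kappa^{-O(1)}$ of the optimality gap at each step.

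## 1. Introduction

We study the unconstrained problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is smooth and strongly convex, with minimizer $x^*$ and condition number $\kappa$. Writing $g_k=\nabla f(x_k)$, a CG method computes
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$
Choices of $\beta_k$ include those of Hestenes and Stiefel [1], Fletcher and Reeves (FR) [2], and Wei, Yao and Liu (WYL) [3]. Without restarts, convergence may be only linear [4, 5]. Cohen [6] proved that resetting $d_k=-g_k$ every $n$ steps gives
$$\|x_{(i+1)n}-x^*\|=O(\|x_{in}-x^*\|^2).\tag{3}$$
Li and Tian [7] extended (3) to a three-term method with inexact line search. Wu, Li and Yuan [8] did so for a three-term WYL method, and put the choice of restart period first among their open issues. Powell [9] had already proposed adaptive restarts.

Estimate (3) suggests that a cycle is worth one Newton step, but its constant depends on $n$ and $\kappa$. For large problems one needs to know when the fast phase starts, and whether another restart rule or another method with little storage can reach it sooner.

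To our knowledge, existing bounds do not answer these questions. The classical lower bound of order $\sqrt\kappa$ iterations per digit holds for about $n$ iterations [10]. The analyses [11, 12] give dimension-free linear rates. Kuruzov, Dorofeev and Gasnikov [13] prove fixed-dimensional lower bounds for subspace methods whose memory is prescribed in advance. Such bounds do not cover restarted CG, which converges superlinearly. The memory lower bounds of [14] concern nonsmooth functions. With a full matrix in storage, BFGS begins to converge superlinearly after $O(n\log\kappa)$ local iterations [15].

Define
$$\Phi(n)=\sqrt\kappa\,\min\Big\{b,\frac n{\log^2\kappa}\Big\}+n\log\Big(1+\frac bn\Big),\tag{4}$$
$$\Phi_0(n)=\Big(\sqrt\kappa+\frac\kappa n\Big)\min\{b,n\}+n\log\Big(1+\frac bn\Big).\tag{5}$$
We assume a Lipschitz Hessian, a normalized initial error at most a suitable negative power of $\kappa$, and sufficiently large $\kappa$, $b/\log\kappa$ and $n/(m\log^3\kappa)$, where $m$ is the number of stored vectors. The main results on reaching error $e^{-b}$ are the following.

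(i) A three-term CG algorithm that restarts whenever the number of digits gained has doubled needs $O(\Phi(n))$ iterations (Theorem 6).

(ii) Every method with $m$ vectors that is admissible in the sense of Definition 2 needs $\Omega(\Phi(n/m))$ iterations in the worst case, whatever its restart rule (Theorem 10). For these methods, the cost of $\sqrt\kappa$ iterations per digit can persist for order $n\sqrt\kappa/(m\log^2\kappa)$ iterations.

(iii) FR with exact line search and the $n$-step restart has complexity $\Theta(\Phi_0(n))$. The lower bound also holds for the method of [8] with exact line search and period $n$ (Theorem 12).

For example, take $b=n$. Newton's method needs $O(\log n)$ steps, whereas the $n$-step restart needs at least order $\sqrt\kappa$ cycles. It loses a factor of order at least $\log^2\kappa$ against the optimal rule.

The closest earlier ideas come from rounding error analysis. Greenbaum [16], building on Paige [17], showed that perturbed linear CG behaves like exact CG for a matrix with tightly clustered eigenvalues. Musco, Musco and Sidford [18] showed that polynomials which are small on such clusters may need degree of order $\kappa^{1/5}$. We prove a version of Greenbaum's theorem for the nonlinear iteration, a converse realized by smooth objectives, and polynomial estimates sharp enough for the two sides to match.

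Section 2 gives the algorithm and the assumptions. Section 3 proves the upper bound, and Section 4 the lower bound. Section 5 treats the $n$-step restart.

## 2. Motivation and Algorithm

For $k\ge1$ choose $0\le t_k\le\min\{1,\|g_k\|/\|g_{k-1}\|\}$, put $y_{k-1}=g_k-t_kg_{k-1}$, and let
$$d_k=-g_k+\beta_kd_{k-1}-\theta_ky_{k-1},\qquad \beta_k=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \theta_k=\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2}.\tag{6}$$
Then $g_k^Td_k=-\|g_k\|^2$, and so $\|d_k\|\ge\|g_k\|$. The largest allowed $t_k$ gives the direction of [8] with the WYL ratio capped at one. The choice $t_k=0$ gives the modified FR direction of [19], which is FR when the line search is exact.

We allow two line searches. The first is exact. The second is Armijo backtracking with parameter $1/4$, started as in [7, 8] from
$$\gamma_k=\frac{\epsilon_k\|g_k\|^2}{d_k^T(\nabla f(x_k+\epsilon_kd_k)-g_k)},\tag{7}$$
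where $0<\epsilon_k\le1$ in the units of Assumption i below.

A cycle that starts at a small error sees the Hessian eigenvalues blurred into intervals whose length is a power of that error. A restart shortens these intervals. We therefore restart as soon as the relative gradient norm has been squared, in the spirit of the forcing terms of inexact Newton methods [20].

**Algorithm 1.**

*Step 0:* Given $x_0$, set $d_0=-g_0$ and $k=s=0$.

*Step 1:* If $g_k=0$, stop. Otherwise find $\alpha_k$ by either line search.

*Step 2:* Set $x_{k+1}=x_k+\alpha_kd_k$ and $k:=k+1$.

*Step 3:* If
$$\|g_k\|\le\|g_s\|^2/(2\|g_0\|),\tag{8}$$
set $s:=k$ and $d_k=-g_k$. Otherwise use (6). Return to Step 1.

**Assumption i.** $f\in C^2(\mathbb R^n)$, $I\preceq\nabla^2f\preceq\kappa I$, and $\nabla^2f$ is Lipschitz with constant one.

This is a normalization: a function with convexity constant $\mu$ and Hessian Lipschitz constant $M$ is replaced by $M^2\mu^{-3}f(\mu x/M)$. With $\rho_k=\|g_k\|$ and $\Delta_k=f(x_k)-f(x^*)$, we have
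$$\|x_k-x^*\|^2\le2\Delta_k\le\rho_k^2\le2\kappa\Delta_k\le\kappa^2\|x_k-x^*\|^2.\tag{9}$$

**Assumption ii.** A number $a\ge a_0$ is fixed, where $a_0$ is a sufficiently large absolute constant, and $\|x_0-x^*\|\le\kappa^{-a}$. For a sufficiently large $C_*=C_*(a)$,
$$\kappa\ge C_*,\qquad b\ge C_*\log\kappa,\qquad n\ge C_*m\log^3\kappa,$$
with $m=3$ for CG methods.

The *complexity* $T$ of a method is the supremum, over all such $f$ and $x_0$, of the first $k$ with $\|x_k-x^*\|\le e^{-b}$. Arithmetic is exact. Positive constants $c,C$ depend at most on $a$.

**Definition 2.** A *method with $m$ vectors* keeps $x_k$ and a matrix $Z_k=[g_k,Y_k]$ with $m$ columns, where $Y_0=0$. At step $k$ it does the following.

1. It observes $f(x_k)$, $Z_k^TZ_k$ and $Z_k^T\nabla^2f(x_k)Z_k$.
2. It chooses an affine subspace $\mathcal C_k\subset\mathbb R^m$, possibly a single point. It receives the least-norm minimizer $c_k$ of $f(x_k+Z_kc)$ over $\mathcal C_k$ and sets $x_{k+1}=x_k+Z_kc_k$.
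3. It chooses a matrix $M_k$ and sets $Y_{k+1}=Z_kM_k$.

The choices are arbitrary deterministic functions of all observations so far and of the parameters $n,\kappa,b$. The same rules can be run in any dimension. The method is *admissible* if $f(x_k)$ is nonincreasing under Assumption i, and if $\Delta_{k+1}\le(1-\kappa^{-a})\Delta_k$ on quadratics of every dimension with spectrum in $[1,\kappa]$.

CG methods with exact line search are admissible with $Z_k=[g_k,g_{k-1},d_{k-1}]$, provided that their coefficients and restarts are determined by these observations and they reduce to restarted linear CG on quadratics. Indeed, each of their steps on a quadratic is at least as good as a steepest descent step. This includes Algorithm 1 with exact line search and either extreme choice of $t_k$. It also includes, with larger $m$, L-BFGS with exact line search and a scalar initial matrix.

We recall some facts about *residual polynomials*, that is, real polynomials with $p(0)=1$. For a finite union $E$ of compact intervals in $(0,\infty)$, let
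$$\Lambda_D(E)=-\log\min\{\max_E|p|:\ \deg p\le D,\ p(0)=1\}.$$
This quantity is superadditive in $D$ and invariant under dilation of $E$. For nodes $z_0<\dots<z_D$, let $\ell_j$ be the Lagrange basis, and put
$$S(z)=\sum_j|\ell_j(0)|,\qquad w_j=|\ell_j(0)|/S(z).$$
The identity $1=\sum_jp(z_j)\ell_j(0)$, the alternation theorem and Cauchy–Schwarz give the standard relations (see [21])
$$\Lambda_D(E)=\min_{z\subset E}\log S(z),\qquad \sum_jw_jp(z_j)^2\ge S(z)^{-2}\quad(\deg p\le D,\ p(0)=1).\tag{10}$$
For $E=[1,K]$ the minimizing nodes are
$$z_j^0=1+(K-1)\sin^2\frac{\pi j}{2D},\qquad S(z^0)=\cosh\Big(D\log\frac{\sqrt K+1}{\sqrt K-1}\Big).\tag{11}$$

## 3. Convergence of Algorithm 1

The first lemma is a form of Greenbaum's theorem [16] with no dependence on the number of steps. The almost conserved quantity $\Gamma_j$ in its proof is of the kind known for the discrete Neumann system [22].

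**Lemma 3.** *Let $A$ be symmetric. Let $J$ be a finite or semi-infinite symmetric tridiagonal matrix with diagonal $\xi_j$ and off-diagonal $\omega_j$, and suppose $\|A\|,\|J\|\le1$. Suppose that unit vectors $v_j$ satisfy*
$$Av_j=\omega_{j-1}v_{j-1}+\xi_jv_j+\omega_jv_{j+1}+\varphi_j,\tag{12}$$
*where terms outside the index range are zero. Put $\sigma_j=\omega_jv_j^Tv_{j+1}$. If $\eta>0$ and $\sum_j(\|\varphi_j\|+|\sigma_j-\sigma_{j-1}|)\le\eta$, then the spectrum of $J$ lies within $C\eta^{1/3}$ of that of $A$, with $C$ absolute.*

*Proof.* Let $z$ be in the spectrum of $J$ but not of $A$. Put $R=(A-z)^{-1}$ and $K=\|R\|\ge1/2$. We must show that $K^3\eta\ge c$. Define
$$G_j=v_j^TRv_j,\qquad P_j=\omega_jv_j^TRv_{j+1},\qquad \Gamma_j=\omega_j^2G_jG_{j+1}+P_j(1-P_j).$$
With $v_j^+=\omega_jv_{j+1}$ and $v_j^-=\omega_{j-1}v_{j-1}$, relation (12) reads
$$R(v_j^++v_j^-)=v_j+(z-\xi_j)Rv_j-R\varphi_j.$$
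Its inner products with $v_j$ and with $v_j^+-v_j^-$ are
$$P_j+P_{j-1}-1=(z-\xi_j)G_j+O(K\|\varphi_j\|),$$
$$\omega_j^2G_{j+1}-\omega_{j-1}^2G_{j-1}=\sigma_j-\sigma_{j-1}+(z-\xi_j)(P_j-P_{j-1})+O(K\|\varphi_j\|).$$
Multiply the second by $G_j$ and subtract $P_j-P_{j-1}$ times the first. The left side becomes $\Gamma_j-\Gamma_{j-1}$, and the terms in $z-\xi_j$ cancel. Since $\Gamma_{-1}=0$, we obtain $\Gamma_j=O(K^2\eta)$.

For $u\in\ell^2$ set $X_j(u)=\omega_jR(u_jv_{j+1}-u_{j+1}v_j)$ and $(\Psi u)_j=v_j^TX_{j-1}(u)$. Both sequences have $\ell^2$ norm at most $2K\|u\|$. By (12),
$$X_j-X_{j-1}=u_jv_j+\zeta_j,\qquad \zeta_j(u)=-R\big(u_j\varphi_j+((J-z)u)_jv_j\big).\tag{13}$$
Thus $\psi=\Psi u$ satisfies
$$\psi_{j+1}=\omega_jG_{j+1}u_j-P_ju_{j+1},\qquad \psi_j=(P_j-1)u_j-\omega_jG_ju_{j+1}-v_j^T\zeta_j.$$
Substitution gives $(\Psi\psi+\psi)_0=0$ and
$$(\Psi\psi+\psi)_{j+1}=-\Gamma_ju_{j+1}-\omega_jG_{j+1}v_j^T\zeta_j.\tag{14}$$
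Next, express $X_j$ and $X_{j-2}$ through $X_{j-1}$ by (13), and use $v_j^T(A-z)X_{j-1}=\omega_{j-1}u_{j-1}-\sigma_{j-1}u_j$. This yields
$$((J-z)\psi)_j=(\sigma_j-\sigma_{j-1})u_j-\varphi_j^TX_{j-1}+(v_j^+)^T\zeta_j-(v_j^-)^T\zeta_{j-1}.\tag{15}$$
Finally, the increments of $X_j(u)^TX_j(u')$ sum to zero, so (13) gives
$$u^T\Psi u'+u'^T\Psi u+u^Tu'=O\big(K\|\zeta(u)\|\|u'\|+K\|\zeta(u')\|\|u\|\big).\tag{16}$$

Choose $\|u\|=1$ with $\|(J-z)u\|\le\eta$. Then $\|\zeta(u)\|=O(K\eta)$. By (13)–(15), both $\|\Psi\psi+\psi\|$ and $\|\zeta(\psi)\|$ are $O(K^2\eta)$. Taking $u'=u$ and $u'=\psi$ in (16), we get
$$1+2u^T\psi=O(K^2\eta),\qquad \|\psi\|^2=O(K^3\eta).$$
These are incompatible if $K^3\eta$ is small. □

**Lemma 4.** *Let Assumption i hold. Renumber a cycle so that it starts at $x_0$, and suppose $\varepsilon=\rho_0\le\kappa^{1-a}$. Let $d_1,\dots,d_{k-1}$ be given by (6). Suppose that either $t_j=0$ for all $j<k$, or $\rho_j>\varepsilon^2$ for all $j<k$. Then*
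$$\Delta_k\le(1+\sqrt\varepsilon)\,e^{-2\Lambda_k(E)}\Delta_0,\tag{17}$$
*where $E$ is the set of real numbers within $\varepsilon^{1/4}$ of an eigenvalue of $A=\nabla^2f(x^*)$.*

*Proof.* Continue the iteration without restarts, taking $t_j=0$ for $j\ge k$, forever or until a gradient vanishes. Write $O_*(X)$ for a quantity bounded by $\kappa^CX$ with $C$ absolute. The constant $a_0$ is chosen after these exponents. Put
$$q_j=\frac{\rho_j}{\rho_{j-1}}\quad(q_0=0),\qquad \sigma_j=-\frac{g_{j+1}^Tg_j}{\alpha_j\rho_j^2}.$$
The restriction on $t_j$ gives $\|y_{j-1}\|\le2\rho_j$ and
$$0\le\beta_j=q_j^2+t_j\alpha_{j-1}\sigma_{j-1}\le2q_j^2.\tag{18}$$
Monotonicity and (9) give $\rho_j\le\sqrt\kappa\,\varepsilon$.

*One step.* Suppose $\|d_j\|=O_*(\rho_j)$. Both the exact step and (7) have the form $\rho_j^2/(d_j^TA_jd_j)\le\rho_j^2/\|d_j\|^2\le1$, where $A_j$ is an average of Hessians on $[x_j,x_j+d_j]$. All these Hessians equal $A+O_*(\rho_j)$. Taylor's formula therefore shows that (7) passes the Armijo test, and that
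$$\Delta_j-\Delta_{j+1}=\tfrac12\alpha_j\rho_j^2\,(1+O_*(\varepsilon)).\tag{19}$$
Write $g_{j+1}=g_j+\alpha_jH_jd_j$, where $H_j=A+O_*(\rho_j)$ is the average Hessian over the step. Then
$$\alpha_j^{-1}=O_*(1),\qquad q_{j+1}\le1+\kappa,\qquad |\theta_{j+1}|\le\|H_j-A_j\|=O_*(\rho_j).\tag{20}$$
In particular $\Delta_{j+1}\le(1-\kappa^{-C})\Delta_j$.

*Induction.* We claim that, for all $j$,
$$\|d_j\|\le2\kappa\rho_j,\qquad |\sigma_j|\le\varepsilon^{2/3}.\tag{21}$$
For $j=0$ this holds because $\sigma_0=\theta_1/\alpha_0=O_*(\varepsilon)$. Assume it for the indices below $j$. Then (6), (18) and (20) give $\|d_j\|=O_*(\rho_j)$. Hence (19) and (20) hold at $j$, and $\sum_{i\le j}\rho_i=O_*(\varepsilon)$. From (6) and (20),
$$g_{j+1}^Tg_j=\beta_jg_{j+1}^Td_{j-1}+O_*(\rho_{j-1}\rho_j^2),$$
$$g_{j+1}^Td_{j-1}=\frac{\alpha_j}{\alpha_{j-1}}d_j^T(g_j-g_{j-1})+O_*(\rho_{j-1}^3),$$
$$d_j^T(g_j-g_{j-1})=(1-t_j)g_j^Tg_{j-1}+O_*(\rho_{j-1}^3).$$
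Together with (18), these give
$$\sigma_j=\mu_j\sigma_{j-1}+O_*(\rho_{j-1}),\qquad \mu_j=(1-t_j)\beta_j/q_j^2\in[0,2].\tag{22}$$

If $t_i=0$, then $\mu_i=1$. If $q_i^2\ge|\sigma_{i-1}|$, then $\mu_i\le1-t_i^2$. At any other index $i\le j$ we have $i<k$ and $\Delta_i\le\kappa q_i^2\Delta_{i-1}\le\sqrt\varepsilon\,\Delta_{i-1}$. Five such indices would give $\rho_i^2\le\kappa\varepsilon^{9/2}<\varepsilon^4$ at the fifth, contrary to the hypothesis. Thus any product of consecutive $\mu_i$ is at most $16$, and $\sigma_j=O_*(\varepsilon)$. Moreover,
$$\tfrac12\le1+\alpha_j\sigma_j=-\alpha_jg_j^TH_jd_j/\rho_j^2\le\kappa\rho_j/\|d_j\|.$$
This proves (21).

*The tridiagonal model.* Write $d_j=-g_j+q_j^2d_{j-1}+h_j$, with $h_0=0$. By (18), (21) and $t_j\le q_j$,
$$\|h_j\|/\rho_j\le2\kappa|\sigma_{j-1}|\mathbf 1_{t_j\ne0}+2|\theta_j|.$$
Apply $A$ to the expression for $d_j$ and use $H_jd_j=(g_{j+1}-g_j)/\alpha_j$. We obtain (12) with
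$$v_j=(-1)^j\frac{g_j}{\rho_j},\qquad \omega_j=\frac{q_{j+1}}{\alpha_j},\qquad \xi_j=\frac1{\alpha_j}+\frac{q_j^2}{\alpha_{j-1}},$$
and $\|\varphi_j\|=O_*(\rho_j+\|h_j\|/\rho_j)$. The two definitions of $\sigma_j$ agree, and $\|J\|=O_*(1)$.

By linear convergence and the hypothesis, only $O_*(\log(1/\varepsilon))$ of the $t_j$ are nonzero. With (22), the sum in Lemma 3 is therefore $O_*(\varepsilon\log(1/\varepsilon))$. After scaling $A$ and $J$, that lemma places the spectrum of $J$ in $E$.

Let $r_j=(-1)^j\rho_je_j$, where $e_j$ is a coordinate vector, and let $p_j=-r_j+q_j^2p_{j-1}$. Induction gives $r_{j+1}=r_j+\alpha_jJp_j$. Since the $r_j$ are orthogonal, they are the linear CG residuals for $J$. Hence $W_j=r_j^TJ^{-1}r_j$ satisfies $W_k\le e^{-2\Lambda_k(E)}W_0$ and $W_j-W_{j+1}=\alpha_j\rho_j^2$. Summing this identity and (19) over the tail gives $2\Delta_j=W_j(1+O_*(\varepsilon))$, and (17) follows. □

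**Lemma 5.** *Let $\kappa$ be large, let $E\subset[1,\kappa]$ be a union of $n$ intervals of length at most $e^{-B}\le1$, and put $\nu=n/\log^2\kappa$.*

*(a) $\Lambda_D(E)\ge\log\cosh(2D/\sqrt\kappa)$.*

*(b) $\Lambda_n(E)\ge\min\{B/2,\ \log\cosh(ne^{B/(8n)-1}/\sqrt\kappa)\}$. In particular, $\Lambda_n(E)\ge B/2$ if $B\ge10n\log\kappa$.*

*(c) If $B/\log\kappa$ exceeds an absolute constant, then $\Lambda_D(E)\ge B$ for some $D\le C(\kappa^{1/4}B+\sqrt\kappa\,\nu^2/B)$.*

*Proof.* Part (a) follows from (11).

(b) By (a) we may assume $B\ge8n$. Pick $\lambda_i$ in the $i$th interval, let $k(u)=\#\{i:\lambda_i\le u\}$, and put
$$I(u)=\sum_i\log\frac\kappa{\max\{u,\lambda_i\}}=\int_u^\kappa k(v)\frac{dv}v.$$
If $I(1)\le B/4$, then $\prod_i(1-\lambda/\lambda_i)$ is bounded on $E$ by $e^{-3B/4}$.

Otherwise choose $u_0$ with $I(u_0)=B/4$. Let $u\in[u_0,\kappa]$ maximize $H=k(u)\sqrt\kappa/(n\sqrt u)$. Then $H\ge1$ and
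$$B/4\le n\int_0^\kappa\min\{1,H\sqrt{v/\kappa}\}\frac{dv}v=2n(1+\log H).$$
Multiply the Chebyshev residual polynomial of degree $k(u)$ for $[1,2u]$ by $\prod_{\lambda_i>u}(1-\lambda/\lambda_i)$. On the intervals with $\lambda_i\le u$, the product is bounded by $1/\cosh(k(u)/\sqrt u)=1/\cosh(nH/\sqrt\kappa)$. On the other intervals, the Chebyshev factor is bounded by $(4\kappa/u)^{k(u)}$. The product there is bounded by $4^ne^{I(u)-B}\le e^{-B/2}$. This proves (b).

(c) Let $s=\min\{\kappa^{1/8},B/\nu\}$. It suffices to find $D\le C\sqrt\kappa B/s^2$. If $s$ is below a large absolute constant, (a) does this with $D=\lceil\sqrt\kappa B\rceil$. Otherwise put
$$K=\kappa/s^4\ge\sqrt\kappa,\qquad D=\lceil B\sqrt K\rceil,\qquad h=D/\sqrt K\ge B.$$

We compare arbitrary nodes $z\subset E$ with the nodes $z^0$ of (11). Let $w_j$ be the weights of $z^0$. In the variables $u_j=\log z_j$,
$$\log|\ell_j(0)|=\sum_{i\ne j}\psi(u_j-u_i),\qquad \psi(v)=-\log|1-e^v|,\qquad \psi''(v)=\frac1{4\sinh^2(v/2)}.$$
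Thus $F(u)=\sum_jw_j\sum_{i\ne j}\psi(u_j-u_i)$ is convex on ordered configurations. Jensen's inequality gives
$$\log S(z)-\log S(z^0)\ge F(u)-F(u^0).$$
We expand the right side about $u^0$.

At $u^0$, the functions $F$ and $\log S$ have the same gradient. Its interior components vanish because $z^0$ is optimal. Differentiating (11) with respect to $\log K$ gives $\partial_DF\in[-2h,0]$, and translation invariance gives $\partial_0F=-\partial_DF$. The linear term is therefore at least $-2h\log(\kappa/K)=-8h\log s$.

Every Taylor remainder of $\psi$ is nonnegative. If $z_i,z_j$ lie in the same interval, then $|u_j-u_i|\le e^{-B}$, whereas $|u_j^0-u_i^0|\ge1/(2D^2)$. Since $\psi''(v)\ge1/(2v^2)$ for $|v|\le1$, the remainder for this pair is at least
$$\int_{2e^{-B}}^{1/(2D^2)}\frac{dv}{4v}\ge\frac B8.$$

Assign each node to one interval containing it, and let $m_j$ be the number of nodes assigned to the interval of $z_j$. Then $\sum_j1/m_j\le n$.

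By the barycentric formula for Chebyshev extrema, $w_j$ is proportional to $1/z_j^0$, with a factor $1/2$ at both ends. Comparison with an integral gives $\sum_j1/z_j^0\le1+h\le2h$, so $w_j\ge1/(4hz_j^0)$. Since $\sqrt{z_j^0}\le1+2j/h$, we get $\sum_j\sqrt{w_j}\ge\sqrt h\log\kappa/16$. Cauchy–Schwarz now gives $\sum_jw_jm_j\ge h/(256\nu)$. Consequently,
$$\log S(z)\ge-8h\log s+\frac B8\sum_jw_j(m_j-1)\ge h\Big(\frac s{2048}-8\log s\Big)-\frac B8\ge B.$$
Apply (10). □

For the set $E$ of Lemma 4, the dilate $2E$ lies in $[1,4\kappa]$ and its intervals have length at most $\varepsilon^{1/5}$. Lemma 5 therefore applies with $4\kappa$ in place of $\kappa$ and any $0\le B\le\frac15\log(1/\varepsilon)$.

**Theorem 6.** *Under Assumptions i and ii, Algorithm 1, with either line search and any allowed $t_k$, satisfies $T\le C\Phi(n)$.*

*Proof.* Put $b_k=\log(2\rho_0/\rho_k)$. Test (8) says that $b_k\ge2b_s$. All gradient norms are at most $\kappa^{1-a}\le1/2$, so $b_k\ge b$ implies $\|x_k-x^*\|\le e^{-b}$. Until a cycle ends we have $\rho_k>\rho_s^2$, and Lemma 4 applies.

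By Lemma 5(a), the first $l$ steps of a cycle multiply $\Delta$ by at most $8e^{-2l/\sqrt\kappa}$. At most $2+\log_2b'$ cycles begin before $b_k$ first reaches a level $b'\ge\log\kappa$. By (9), this level is reached within $C\sqrt\kappa\,b'$ iterations. This proves the theorem for $b\le\nu=n/\log^2\kappa$. It also shows that all cycles with $b_s\le\nu$ end within $C\sqrt\kappa\,\nu$ iterations.

Now consider a cycle with $b_s>\nu$. Since $\rho_s\le e^{-b_s}$, we may take $B=b_s/5$. If $\Lambda_D(E)\ge B/2$, then $\Lambda_{20D}(E)\ge2b_s$, and (9) and (17) show that the cycle ends within $20D$ steps.

The values $b_s$ at least double from one cycle to the next. By Lemma 5(c), the cycles with $\nu<b_s<50n\log(4\kappa)$ have total length at most
$$C\sum\big(\kappa^{1/4}b_s+\sqrt\kappa\,\nu^2/b_s\big)\le C\big(\kappa^{1/4}n\log\kappa+\sqrt\kappa\,\nu\big)\le C\sqrt\kappa\,\nu.$$
By Lemma 5(b), each later cycle has length at most $20n$. At most $\log_2(1+b/n)$ of those start with $b_s<b$. □

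## 4. A Lower Bound for Limited-Memory Methods

We first show that a method with few vectors cannot distinguish a large quadratic with clustered spectrum from a smooth function on $\mathbb R^n$. Fix a smooth function $\chi$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$.

**Lemma 7.** *Let $N(m+2)\le n$, and let $b'/\log\kappa$ be sufficiently large in terms of $a$. Let $\hat A$ be symmetric, of any order, with spectrum in $N$ subintervals of $[2,\kappa-1]$ of length at most $\delta=e^{-2b'}$. Suppose that an admissible method with $m$ vectors, applied to $\hat f(x)=\frac12x^T\hat Ax$, has $\|\hat x_k\|>e^{-b'}$ for $k\le D$. Then there are a $C^\infty$ function $f$ satisfying Assumption i, with $x^*=0$, and a starting point for which $\|x_k\|=\|\hat x_k\|$ for $k\le D$.*

*Proof.* Assign each eigenvalue to one interval. Let $\hat V_i$ be the resulting spectral subspaces, $\hat P_i$ their projectors, and $\lambda_i$ the left endpoints. Split $\mathbb R^n$ into orthogonal subspaces $V_i$ of dimension at least $m+2$. Let $\hat A_0$ and $A$ equal $\lambda_iI$ on $\hat V_i$ and $V_i$, respectively.

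With $\hat Z_{-1}=0$, put
$$\mathcal S_k=\bigoplus_i\hat P_i\operatorname{span}\{\hat x_k,\hat Z_{k-1},\hat g_k\}.$$
Each summand has dimension at most $m+2$. We can therefore choose isometries $U_k:\mathcal S_k\to\mathbb R^n$ successively, sending the $i$th summand into $V_i$, so that $U_{k+1}=U_k$ on
$$\bigoplus_i\hat P_i\operatorname{span}\{\hat x_{k+1},\hat Z_k\}\subset\mathcal S_k\cap\mathcal S_{k+1}.$$
Extend $U_k$ by zero on $\mathcal S_k^\perp$, and define
$$x_k=U_k\hat x_k,\qquad Z_k=U_k\hat Z_k,\qquad E_k=U_k(\hat A-\hat A_0)U_k^T.$$
Then $\|E_k\|\le\delta$ and $AU_k=U_k\hat A_0$. The quadratic $Q_k(x)=\frac12x^T(A+E_k)x$ satisfies $Q_k(U_kv)=\hat f(v)$ on $\mathcal S_k$, and $\nabla Q_k(x_k)=U_k\hat g_k$.

Put $\vartheta=\kappa^{-a}$. The number $\|x_k\|_A^2$ lies between $2(1-\delta)\hat f(\hat x_k)$ and $2\hat f(\hat x_k)$. Admissibility thus gives $\|x_k\|_A\le(1-\vartheta/4)\|x_j\|_A$ for $j<k$. Hence the balls with centers $x_k$ and radii $r_k=\vartheta\|x_k\|_A/(10\sqrt\kappa)$ are disjoint and miss the origin. Set
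$$f(x)=\tfrac12x^TAx+\tfrac12\sum_{k\le D}\chi(\|x-x_k\|/r_k)\,x^TE_kx.$$
On the $k$th ball $\|x\|\le\kappa^{a+1}r_k$, and $r_k\ge\kappa^{-a-1}e^{-b'}$. The second and third derivatives of the sum are therefore bounded by $C\delta\kappa^{3a+3}e^{b'}\le1$. So $f$ satisfies Assumption i and is minimized at zero.

Since $f=Q_k$ near $x_k$, the observations at step $k$ are the same in both runs. Also $x_{k+1}=x_k+Z_k\hat c_k$, $Z_k^T\nabla f(x_{k+1})=\hat Z_k^T\hat g_{k+1}$, and $\ker Z_k=\ker\hat Z_k$. Thus $\hat c_k$ is the least-norm minimizer over $\mathcal C_k$ for $f$ as well. By induction, the method generates the points $x_k$. □

The next set has geometrically distributed intervals, as in [18]. Using more intervals by a factor of order $\log\kappa$ gives the full order $\sqrt\kappa$.

**Lemma 8.** *Let $\kappa$ be large and $B\ge\log\kappa$. There is a union $E\subset[2,\kappa-1]$ of at most $CB\log^2\kappa$ intervals of length $e^{-B}$ such that $\Lambda_D(E)\le CD/\sqrt\kappa$ for every $D$.*

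*Proof.* Put $\tau=1/\log\kappa$ and $h=\tau/(C_0B)$, with $C_0$ a large absolute constant. Take the intervals whose left endpoints are $2e^{ih}\le\kappa/2$, $i\ge0$. For large $\kappa$ we have $e^{-B}\le h$. Given a residual polynomial $p$ of degree at most $D$, let
$$u(z)=D^{-1}\log\big(|p(z)|/\max_E|p|\big),\qquad z\in\mathbb C.$$
This function is subharmonic and is nonpositive on $E$. We must show that $u(0)\le C/\sqrt\kappa$.

For $2\le t\le\kappa/8$ and an integer $Q\in[B,1/h]$, let $\mu$ be the uniform probability measure on the first $Q$ intervals with left endpoint at least $t$. Put $L=Qht$. The support of $\mu$ is within $3L$ of $t$, and
$$\int\log\frac L{|z-\lambda|}\,d\mu(\lambda)\le C\qquad(z\in\mathbb C),\tag{23}$$
with $C$ independent of $C_0$. Indeed, for $j\ge3$ the $j$th nearest interval is at distance at least $cjht$. Each of the two nearest intervals contributes at most $(\log\kappa+B+2)/Q$.

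First take $t=\kappa/8$ and $Q=\lfloor1/h\rfloor$. The function $u-\int\log(|z-\lambda|/L)\,d\mu$ is subharmonic off the support of $\mu$ and is bounded above at infinity. By (23) and the maximum principle, $u\le C$ on $|z|\le\kappa/4$.

Next take any $t\in[2,\kappa/8]$, $Q=\lceil B\rceil$ and $R=\tau t$, so that $R/L\ge C_0/2$. Let $V$ be the Green potential of $\mu$ in the disc $|z-t|<R$. Then $V(t)\ge\log(R/(3L))$, and (23) gives $V\le V_*:=\log(R/L)+C$. Comparing $u$ with a multiple of $1-V/V_*$ yields
$$u(t)\le\frac C{\log C_0}\max_{|z-t|=\tau t}\max\{u(z),0\}.\tag{24}$$

Now let $w=\sqrt{(2-z)/\kappa}$ with $\operatorname{Re}w\ge0$, and define
$$\phi(z)=\kappa^{-1/2}+\operatorname{Re}w^{1-2\tau}+\operatorname{Re}\frac w{1+w}.$$
This function is continuous, and it is harmonic off $[2,\infty)$. We have $1\le|w|^{-2\tau}\le e$ for $\kappa^{-1/2}\le|w|\le1$, and $\cos((1-2\tau)\omega)\asymp\tau+\cos\omega$ for $|\omega|\le\pi/2$. Hence, with absolute constants,
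$$\phi\asymp\kappa^{-1/2}+\tau|w|+\operatorname{Re}w+|w|^2\qquad(|z|\le\kappa/4).$$
It follows that $\phi(0)\le C/\sqrt\kappa$ and that $\phi\ge c$ on the annulus $\kappa/8\le|z|\le\kappa/4$. Also,
$$\phi(z)\le C\phi(t)\qquad(2\le t\le\kappa/8,\ |z-t|\le\tau t).\tag{25}$$
For $t\le4$ this holds because $|w(z)|\le2\kappa^{-1/2}$. For $t\ge4$ it holds because $|w(z)|\le2|w(t)|$ and $\operatorname{Re}w(z)\le2\tau|w(t)|$.

Let $M$ be the maximum of $u/\phi$ on $|z|\le\kappa/4$. We may assume $M>0$. If it is not attained in the annulus, the maximum principle for $u-M\phi$ shows that it is attained at some $t\in[2,\kappa/8)$. Then (24) and (25) give $M\le CM/\log C_0$, which is false for large $C_0$. So $M\le C$, and $u(0)\le C/\sqrt\kappa$. □

The last ingredient limits the order of convergence. A doubly logarithmic lower bound for second-order methods, without the factor $n/m$, appears in [23].

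**Lemma 9.** *Let Assumption ii hold and put $N=\lfloor n/(m+2)\rfloor$. If $b/N$ is sufficiently large, every admissible method with $m$ vectors has $T\ge cN\log(1+b/N)$.*

*Proof.* Let $A$ have as eigenvalues the $N$ Chebyshev extrema of $[2,4]$, with eigenspaces $V_i$ of dimension at least $m+2$. These nodes have weights $w_i$ and satisfy $S<6^N$.

We construct smooth functions $f_s$ satisfying Assumption i, with minimizers $\bar x_s$, and radii $r_s$. Each $f_s$ has Hessian $A$ within distance $4\sqrt\kappa\,r_s$ of $\bar x_s$. Start with $f_0=\frac12x^TAx$, $\|x_0\|=\kappa^{-a}/2$ and $r_0=\kappa^{-a}/4$. Let $k_s\ge1$ be the first index at which the run on $f_s$ comes within $r_s$ of $\bar x_s$. Whenever $r_s\ge e^{-b}$ we have $T\ge k_s$, so we may assume that these $k_s$ are finite.

Choose unit vectors $u_i\in V_i$ orthogonal to $x_{k_s-1}-\bar x_s$ and to the columns of $Z_{k_s-1}$. Put
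$$v=c_0r_s^2\sum_i\sqrt{w_i}\,u_i,\qquad f_{s+1}(x)=f_s(x)-\chi(\|x-\bar x_s\|/r_s)\,v^TA(x-\bar x_s).$$
For a small absolute $c_0$, the new term has second and third derivatives bounded by one. Thus $f_{s+1}$ has the required properties, with $\bar x_{s+1}=\bar x_s+v$ and $r_{s+1}=6^{-N}\|v\|$. The shifts $v$ have total length at most $\kappa^{-a}/2$, so $x_0$ remains an allowed starting point.

The new run agrees with the old one through index $k_s-1$ and uses the same $\mathcal C_{k_s-1}$. Its value at step $k_s$ is therefore at most the value of $f_{s+1}$ at the old $x_{k_s}$. By monotonicity and (9), the iterates from $k_s$ on stay within $4\sqrt\kappa\,r_s$ of $\bar x_s$. There,
$$\nabla f_{s+1}(x)\in A(x-\bar x_s)+\operatorname{span}\{Av,\ x-\bar x_s\}.$$

The projector $\Pi$ onto $\operatorname{span}\{u_i\}$ commutes with $A$. Put $\mathcal K_j=\operatorname{span}\{Av,\dots,A^jv\}$. By induction, $\Pi(x_{k_s+j}-\bar x_s)\in\mathcal K_j$ and the columns of $\Pi Z_{k_s+j}$ lie in $\mathcal K_{j+1}$. Hence $\Pi(x_{k_s+j}-\bar x_{s+1})=-p(A)v$ for a residual polynomial $p$ of degree at most $j$. For $j<N$, its norm exceeds $r_{s+1}$ by (10). The earlier iterates are also farther than $r_{s+1}$ from $\bar x_{s+1}$. Thus $k_{s+1}\ge k_s+N$.

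Finally, $r_{s+1}=c_06^{-N}r_s^2$ gives $\log(1/r_s)\le C2^sN$. Take $s=\lfloor\log_2(b/(CN))\rfloor$. □

**Theorem 10.** *Under Assumptions i and ii, every admissible method with $m$ vectors has $T\ge c\,\Phi(n/m)$. For bounded $m\ge3$, Algorithm 1 with exact line search and either extreme choice of $t_k$ is therefore optimal in this class up to a constant factor.*

*Proof.* Put $b'=\min\{b,c_1n/(m\log^2\kappa)\}$ and apply Lemma 8 with $B=2b'$. For small $c_1$ there are at most $n/(m+2)$ intervals. For small $c_2$ and $D=\lfloor c_2\sqrt\kappa\,b'\rfloor$, relation (10) supplies nodes $z_0,\dots,z_D\in E$ with $S(z)\le e^{b'/2}$.

Take $\hat A=\operatorname{diag}(z_j)$ and $\hat x_0=\kappa^{-a}(\sqrt{w_j})_j$. Each $\hat x_k$ equals $p(\hat A)\hat x_0$ for a residual polynomial of degree at most $k$. So $\|\hat x_k\|\ge\kappa^{-a}e^{-b'/2}>e^{-b'}$ for $k\le D$, and Lemma 7 gives $T>D$.

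This gives the first term of $\Phi(n/m)$. The second term is at most a constant times the first if $b\le Cn/m$. Otherwise it follows from Lemma 9. □

## 5. The Complexity of the $n$-Step Restart

Put $G=\min\{n/\sqrt\kappa,\ n^2/\kappa\}$, the order of $\Lambda_n([1,\kappa])$. For polynomials of degree $n$, intervals of length $e^{-n}$ can already be as difficult as the whole of $[1,\kappa]$.

**Lemma 11.** *Under Assumption ii there are $n+1$ nodes with $\log S(z)\le CG$ that lie in at most $n/5$ subintervals of $[2,\kappa-1]$ of length $e^{-n}$.*

*Proof.* Let $k=\lfloor n/11\rfloor$ and $h=\tau\sqrt\kappa/k$, where $\tau$ is now a small absolute constant. The *low* nodes are $z_j=2(1+j^2h^2)\le4\tau^2\kappa$, for $0\le j\le k$. Place the other $n-k$ nodes, the *high* ones, in the intervals with left endpoints $\kappa/4+i\kappa/(4k)$, $0\le i<k$. Put at most $11$ in each, at least $e^{-n}/11$ apart. In total, $2k+1\le n/5$ intervals suffice.

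For $1\le j\le k$, the factors of $|\ell_j(0)|$ that come from low nodes have product
$$\frac{2\Pi_0}{1+j^2h^2}\,\frac{k!^2}{(k-j)!\,(k+j)!}\le\frac{2\Pi_0e^{-j^2/(2k)}}{1+j^2h^2},\qquad \Pi_0=\prod_{i=1}^k\Big(1+\frac1{i^2h^2}\Big).$$
For $j=0$ the product is $\Pi_0$. The factors from high nodes contribute at most $e^{8nz_j/\kappa}\le\exp(16n/\kappa+192\tau^2j^2/k)$. For small $\tau$, therefore,
$$\sum_{j\le k}|\ell_j(0)|\le e^{16n/\kappa}\,\Pi_0\Big(1+\sum_{j\ge1}\frac2{1+j^2h^2}\Big)\le\exp\Big(\frac{16n}\kappa+C\min\{h^{-1},h^{-2}\}\Big)\le e^{CG}.$$

For a high node, the low nodes contribute at most $(16/\kappa)(32\tau^2)^k$. The other high nodes contribute at most
$$(11\kappa e^n)^{10}\prod_{i=1}^k(8k/i)^{22}\le e^{C'k},$$
with $C'$ independent of $\tau$. For small $\tau$, the high nodes thus add at most $16/\kappa\le16G$ to $S(z)$. □

**Theorem 12.** *Let Assumptions i and ii hold.*

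*(a) Suppose that an admissible method with three vectors coincides, on quadratics of every dimension, with linear CG restarted every $n$ steps. Then $T\ge c\,\Phi_0(n)$.*

*(b) If $t_k\equiv0$ and test (8) is replaced by a restart every $n$ steps, then Algorithm 1 has $T\le C\Phi_0(n)$.*

*In particular, FR with exact line search and the $n$-step restart has $T\asymp\Phi_0(n)$.*

*Proof.* (a) Use the nodes of Lemma 11. Take $\hat A=\operatorname{diag}(z_j)$, and take $\hat x_0$ proportional to $(\sqrt{w_j/z_j})_j$ with norm $\kappa^{-a}$. By (10), $\|\hat x_n\|_{\hat A}\ge e^{-CG}\|\hat x_0\|_{\hat A}$.

Later cycles are no faster, by an argument of Forsythe [24]. Write $X_i=\hat x_{in}$. Optimality gives $\langle X_{i+1},p(\hat A)X_i\rangle_{\hat A}=\|X_{i+1}\|_{\hat A}^2$ for every residual polynomial $p$ of degree at most $n$. Taking for $p$ the polynomial of the next cycle, we get
$$\|X_{i+1}\|_{\hat A}^2=\langle X_{i+2},X_i\rangle_{\hat A}\le\|X_{i+2}\|_{\hat A}\|X_i\|_{\hat A}.$$
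Hence $\|\hat x_k\|\ge\kappa^{-a-1/2}e^{-CGi}$ for $k\le in$. Lemma 7, with $b'=\min\{b,n/2\}$, gives $T\ge n\lfloor cb'/G\rfloor$.

If the integer part is positive, this is the first term of (5). Otherwise $G>1$, so $G=n/\sqrt\kappa$, and that term is at most $C\min\{\sqrt\kappa\,b,n\}$. Theorem 10 covers this case and also supplies the second term of (5).

(b) Lemma 4 applies throughout every cycle. If $b<G$, then by Lemma 5(a) the first $\lceil\sqrt\kappa\,b\rceil\le n$ steps suffice. Assume $b\ge G$, and put $l_i=-\frac12\log(2\Delta_{in})$. By (9), it is enough to reach $l_i\ge b$, and we may take $B=l_i/10$ in cycle $i$. Lemma 5(a) and (b) give
$$l_{i+1}-l_i\ge cG,\qquad l_{i+1}-l_i\ge c\min\{l_i,\ Ge^{l_i/(80n)}\}.$$
The factor $1+\sqrt\varepsilon$ in (17) has been absorbed, since $\sqrt\varepsilon\le\kappa^{-2}$ and $G\ge1/\kappa$.

By the first estimate, the level $\min\{b,n\}$ is reached within $C\min\{b,n\}/G$ cycles. By the second, passing from $2^jn$ to $2^{j+1}n$ takes at most $C(1+2^je^{-2^j/80}n/G)$ cycles. Summing over the $j\ge0$ with $2^jn<b$ and multiplying by $n$ proves (b). □

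## 6. Conclusions

In the local setting of Assumptions i and ii, CG with the $n$-step restart can spend order $n\sqrt\kappa+\kappa$ iterations before quadratic convergence helps. Restarting when the number of digits has doubled reduces this to order $n\sqrt\kappa/\log^2\kappa$. No admissible method with a bounded number of vectors improves that order.

The lower bound concerns methods that move after every gradient evaluation. A truncated Newton method, which forms $n$ Hessian-vector products at one point, is outside Definition 2 and needs only $O(n\log b)$ products.

Four questions remain. (i) Our upper bounds do not cover the Polak–Ribière formula or the uncapped WYL formula. For the latter, the multiplier in (22) can exceed one in modulus. (ii) The exact dependence on $m$ is not determined here. (iii) We have not given sharp bounds for fixed restart periods larger than $n$. (iv) The constants, including $a_0$ and $C_*$, are large and have not been optimized. No numerical experiments are reported, so the practical value of test (8) is still to be measured.
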